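# Do Long-Lived Links Restore Acceleration in Decentralized Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth strongly convex sum over a network of $n$ nodes whose links fail and recover. The number of communication rounds scales as $\sqrt\chi$ on static networks and as $\chi$ on time-varying ones, where $\chi$ is the Laplacian condition number. We ask whether acceleration returns if every link must keep its state for a long time. In terms of the condition number of the sum, it does not. The factor $\chi$ remains necessary on unweighted graphs of degree at most six in which at most one link changes per round and *no link ever changes twice*. For all sufficiently large $n$, we determine the complexity up to constant factors for every link lifetime and every bound on the number of changes per round. We also identify a restriction that does help. If the network switches arbitrarily among $q$ graphs that the nodes can tell apart, the optimal factor under local conditioning is $\Theta(\min\{\chi,\sqrt{q\chi}\})$.

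## 1 Introduction

A network of $n$ agents has to solve

$$\min_x\ f(x)=\frac1n\sum_{v=1}^n f_v(x). \tag{1}$$

Agent $v$ has access only to the convex function $f_v$. The agents communicate in synchronous rounds over a graph that may differ from round to round. We count the rounds needed to reach accuracy $\varepsilon$.

### 1.1 Time-Varying Networks

A network can be slow in two senses. It may change few links per round, or each link may stay up, and then stay down, for many rounds. Metelev et al. (2023) studied the first restriction. The second describes connections that are individually stable but fail at unrelated moments. We impose both at once.

### 1.2 Related work

Let $\kappa_g$ be the condition number of $f$, and let $\kappa_l$ be the common condition number of the summands. In terms of $\kappa_l$, the optimal number of rounds is of order $\sqrt{\chi\kappa_l}\log(1/\varepsilon)$ on static networks (Scaman et al., 2017). Under arbitrary changes it is of order $\chi\sqrt{\kappa_l}\log(1/\varepsilon)$ (Kovalev et al., 2021).

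Metelev et al. (2023) state their lower bounds for $\kappa_g$ and unweighted Laplacians. They obtain the network factors $\chi$, $\chi/\log\chi$ and $\chi^{d/(d+1)}$ with $O(n^\alpha)$, $O(\log n)$ and $12(d-1)$ changes per round, respectively. Metelev et al. (2024) reach the factor $\chi$ with two changes per round, using weighted Laplacians.

With $\kappa_g$, the size of the network matters as well. Kovalev et al. (2026) announced an additional logarithmic factor for static graphs. Yarmoshik and Klimenko (2026) proved the lower bound $\Omega(\chi\log(n/\chi)\sqrt{\kappa_g}\log(1/\varepsilon))$ for unrestricted changes. They asked whether a similar bound holds for slowly varying networks.

On the algorithmic side, Dvinskikh et al. (2026) attain the factor $\sqrt\chi+\chi/\tau$ when the *whole graph* stays fixed for $\tau$ rounds at a time and changes are detected. Thus a graph lifetime of $\sqrt\chi$ restores acceleration. Lifetimes of individual links have been considered for information spreading (Ahmadi et al., 2019), but none of the optimization bounds above addresses them.

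### 1.3 Contributions

Suppose that at most $\Delta$ links change per round and that two changes of the same link are at least $\theta$ rounds apart. Put

$$k=\sqrt{\kappa_g}\,\ln\frac1\varepsilon,\qquad \bar\theta=\max\{\chi,\min\{\theta,\chi k\}\},\qquad \bar\Delta=\min\{\Delta,\ n/\bar\theta\}. \tag{2}$$

We prove that, for $n\ge C\bar\theta$, the optimal number of rounds is

$$\Theta\Big(\big(\chi\log(2\bar\Delta)+\sqrt\chi\,\log n\big)\,k\Big).$$

The lifetime enters only through a logarithm, even when $\theta=\infty$. This strengthens all three lower bounds of Metelev et al. (2023) on a smaller class of networks, and it answers the question of Yarmoshik and Klimenko.

**Table 1.** Network factors multiplying $\sqrt{\kappa_g}\log(1/\varepsilon)$. The last column assumes $n\ge(C\chi k)^2$.

| Changes per round | Earlier lower bound | This paper, no link changing twice |
|---|---|---|
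| unrestricted | $\chi\log(n/\chi)$ | $\Theta(\chi\log n)$ |
| $n^\alpha$ | $\chi$ | $\Theta(\chi\log n)$ |
| $\log n$ | $\chi/\log\chi$; $\chi$ with weights | $\Theta(\chi\log\log n+\sqrt\chi\log n)$ |
| constant | $\chi^{d/(d+1)}$; $\chi$ with weights | $\Theta(\chi+\sqrt\chi\log n)$, already for one change |

Under local conditioning, we show that the optimal bound $\Omega(\chi\sqrt{\kappa_l}\log(1/\varepsilon))$ holds with one unweighted change per round and link lifetime $\chi$.

In the second part we accelerate gossip over networks that use only $q$ distinct graphs, however fast they alternate. We also prove that the resulting price $\sqrt q$ is optimal.

Section 2 fixes the setting, Section 3 states the lower bounds and their sharpness, and Section 4 presents the gossip method. The remaining proofs are in the supplementary material.

## 2 Definitions and Assumptions

The letter $C$ denotes a sufficiently large absolute constant. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

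### 2.1 Objective Functions

The functions are defined on $\ell_2$, with standard basis $e_1,e_2,\dots$. A problem has *global condition number* $\kappa_g=L/\mu$ if $f$ is $L$-smooth and $\mu$-strongly convex. It has *local condition number* $\kappa_l=L_l/\mu$ if every $f_v$ is $L_l$-smooth and $\mu$-strongly convex.

Algorithms start at the origin. A point $x$ is an *$\varepsilon$-solution* if $\|x-x_*\|^2\le\varepsilon\|x_*\|^2$, where $x_*$ minimizes $f$. Throughout, $\kappa_g\ge2$ and $0<\varepsilon\le1/100$, so $k\ge6$.

### 2.2 Decentralized Communication

Round $t\ge1$ uses a connected undirected graph $G_t=(V,E_t)$ with $|V|=n\ge2$. We write $\chi(G)=\lambda_{\max}(G)/\lambda_{\min}^+(G)$, where the eigenvalues are those of the unweighted Laplacian.

Given a set of nodes and an interval of rounds, we define the *reached* nodes as follows. Initially they are the given set. Each round adds all current neighbors of the nodes already reached.

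### 2.3 Slowly Changing Links

A link *switches at time $t$* if it belongs to exactly one of $E_t$ and $E_{t+1}$.

**Definition 2.1.** For $\Delta,\theta\in\mathbb N\cup\{\infty\}$, the class $\mathcal N(n,\chi,\Delta,\theta)$ consists of the networks on $n$ nodes such that:

1. $\chi(G_t)\le\chi$ for all $t$;
2. at most $\Delta$ links switch at any time;
3. two switching times of the same link differ by at least $\theta$.

For $\theta=\infty$, the last condition means that each link switches at most once.

## 3 Lower Bounds

### 3.1 First-order Decentralized Algorithms

We use the model of Scaman et al. (2017) and Metelev et al. (2023). Node $v$ has a memory $\mathcal H_v$, initially $\{0\}$. A local step replaces it by a subset of

$$\operatorname{span}\{x,\nabla f_v(x),\nabla f_v^*(x):x\in\mathcal H_v\}.$$

A communication round replaces it by a subset of the span of the memories of $v$ and its neighbors. Any finite number of local steps may separate two rounds. The lower bounds hold even if the whole graph sequence is known in advance.

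### 3.2 Main Results

We use the notation (2).

**Theorem 3.1.** *Let $\chi\ge C$, $\Delta,\theta\in\mathbb N\cup\{\infty\}$ and $n\ge C\bar\theta$. There are a network in $\mathcal N(n,\chi,\Delta,\theta)$ and convex quadratics with global condition number $\kappa_g$ such that every first-order decentralized algorithm needs*

$$\Omega\Big(\big(\chi\log(2\bar\Delta)+\sqrt\chi\log n\big)\sqrt{\kappa_g}\,\log\frac1\varepsilon\Big)$$

*rounds before any node holds an $\varepsilon$-solution. All graphs of the network are subgraphs of one graph of maximum degree at most six.*

**Corollary 3.2.** *If $\chi\ge C$ and $n\ge C\chi k$, then $\Omega(\chi\sqrt{\kappa_g}\log(1/\varepsilon))$ rounds are necessary even when at most one link switches per round and no link switches twice.*

To state the converse, define the increasing concave function

$$\varphi(x)=x^{1/3}\quad(0\le x\le1),\qquad \varphi(x)=1+\tfrac13\ln x\quad(x\ge1).$$

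**Theorem 3.3.** *There is a first-order decentralized algorithm, using no knowledge of the graph sequence, with the following guarantee. On every network in $\mathcal N(n,\chi,\Delta,\theta)$ and every problem with global condition number $\kappa_g$, all nodes hold an $\varepsilon$-solution after*

$$O\Big(\big(\chi\,\varphi(\bar\Delta)+\sqrt\chi\log n\big)\sqrt{\kappa_g}\,\log\frac1\varepsilon\Big)$$

*rounds.*

In the range of Theorem 3.1 we have $\bar\Delta\ge1$, so the two bounds agree up to constants. The next result concerns well-conditioned summands.

**Theorem 3.4.** *Let $C\le\chi\le\theta<\infty$ and $\kappa_l\ge C\theta/\chi$. For some $n$, there are a network in $\mathcal N(n,\chi,1,\theta)$ with degrees at most six and a problem with local condition number $\kappa_l$ on which every first-order decentralized algorithm needs*

$$\Omega\Big(\chi\sqrt{\chi/\theta}\,\sqrt{\kappa_l}\,\log\frac1\varepsilon\Big)$$

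*rounds.*

For $\theta=\lceil\chi\rceil$, this matches the upper bound of Kovalev et al. (2021) for arbitrary networks. It also shows that the static rate cannot hold for all $\kappa_l$ unless $\theta=\Omega(\chi^2)$.

### 3.3 Discussion

**Why long lifetimes do not help.** A long lifetime prevents one part of the network from delaying information repeatedly. We therefore place consecutive terms of Nesterov's quadratic in different parts. Each part delays the algorithm once and then rests while the others take their turns.

**Origin of the ingredients.** Splitting this quadratic between two groups goes back to Arjevani and Shamir (2015) and Scaman et al. (2017). Cyclic splittings appear in finite-sum lower bounds (Han et al., 2024). Our transfer of relays between two clusters develops the two-star network of Metelev et al. (2024). Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) used expanders to gain a logarithm, and the static term $\sqrt\chi\log n$ corresponds to the former result.

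**Scope of the bounds.** In Theorem 3.1 the summands may be much less smooth than their average, as in Yarmoshik and Klimenko (2026). The algorithm of Theorem 3.3 sends many vectors per round, which the model allows.

Theorem 3.3 also shows that the size condition is needed: if $n=o(\bar\theta)$ and $\log n=o(\sqrt\chi)$, the network factor is $o(\chi)$. We do not determine its exact order in that range. Nor do we prove that Theorem 3.4 is sharp for $\theta\gg\chi$.

## 4 Accelerated Gossip for Networks with Few Topologies

### 4.1 Networks with Few Topologies

**Assumption 4.1.** Each $G_t$ is one of $q$ connected graphs with condition number at most $\chi$. In round $t$, the nodes know the index $a(t)$ of the current graph.

The order of the graphs is arbitrary and need not be known in advance. Unlike the accelerated method of Metelev et al. (2023), ours needs no common connected subgraph.

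Let $W_a$ be the Laplacian of graph $a$ divided by its largest eigenvalue. Its spectrum on the zero-sum subspace $\mathbf 1^\perp$ lies in $[1/\chi,1]$.

### 4.2 Accelerated Gossip with One Integrator per Topology

Running a separate Chebyshev iteration for each graph gives the factor $q\sqrt\chi$. To do better, we let all graphs act on one shared state. The method is a proportional-integral consensus scheme (compare Freeman et al., 2006) with one stored variable per graph, in the spirit of SAGA (Defazio et al., 2014). We describe it for one scalar per node. For vectors it acts coordinatewise.

**Algorithm 1.** The input is $p\in\mathbb R^n$.

1. Set $\eta=(q\chi)^{-1/2}$, $N=\lceil8/\eta\rceil$, $x^0=p$ and $z_1=\dots=z_q=0$.
2. For $t=1,\dots,N$, with $a=a(t)$, compute
$$u=(1-\eta)x^{t-1}+\eta p-z_a,\qquad x^t=u-W_au,\qquad z_a\leftarrow z_a+W_au.$$
3. Return $\mathcal C(p)=p-\frac1N\sum_{t=0}^{N-1}x^t$.

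Each iteration takes one round, in which each node sends only its entry of $u$.

**Theorem 4.2.** *Under Assumption 4.1, the map $\mathcal C$ is linear, vanishes on constant vectors and takes values in $\mathbf 1^\perp$. Moreover, $\|\mathcal C(p)-p\|\le\frac12\|p\|$ for all $p\in\mathbf 1^\perp$.*

**Theorem 4.3.** *Under Assumption 4.1, problems with local condition number $\kappa_l$ can be solved in*

$$O\big(\min\{\chi,\sqrt{q\chi}\}\,\sqrt{\kappa_l}\,\log(1/\varepsilon)\big)$$

*rounds. For $\chi,\kappa_l\ge C$ and every $q\ge1$, this order is necessary, even with degrees at most six and at most one switch per round.*

As in Kovalev et al. (2021), this upper bound hides a constant depending on the initial data inside the logarithm.

## 5 Conclusion

Stability of individual links is a much weaker resource than stability of the whole graph. Under global conditioning, even an infinite lifetime changes only a logarithm on large networks. Under local conditioning, a lifetime of $\chi$ rounds changes nothing. Limiting the number of distinct graphs does restore acceleration, at the optimal price $\sqrt q$.

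## References

- Ahmadi, M., Kuhn, F., Kutten, S., Molla, A. R., and Pandurangan, G. The communication cost of information spreading in dynamic networks. *ICDCS*, 2019.
- Alon, N. and Milman, V. D. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B*, 38, 1985.
- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- Dvinskikh, D., Novitskii, A., Yarmoshik, D., Rogozin, A., Matyukhin, V., and Gasnikov, A. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
- Freeman, R. A., Yang, P., and Lynch, K. M. Stability and convergence properties of dynamic average consensus estimators. *CDC*, 2006.
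- Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195, 2008.
- Han, Y., Xie, G., and Zhang, Z. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 25, 2024.
- Kovalev, D., Gasanov, E., Gasnikov, A., and Richtárik, P. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.
- Kovalev, D., Kupavskii, A., Rogozin, A., and Yarmoshik, D. On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk*, 81(3):163–164, 2026.
- Metelev, D., Rogozin, A., Kovalev, D., and Gasnikov, A. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? *ICML*, 2023.
- Metelev, D., Beznosikov, A., Rogozin, A., Gasnikov, A., and Proskurnikov, A. Decentralized optimization over slowly time-varying graphs: Algorithms and lower bounds. *Comput. Manag. Sci.*, 2024. arXiv:2307.12562.
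- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- Yarmoshik, D. and Klimenko, M. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

# Supplementary material

## A Proof of Theorem 3.1

### A.1 The network

There is an absolute $\gamma>0$ such that, on any number of vertices greater than one, some connected graph has maximum degree at most four and $\lambda_{\min}^+\ge\gamma$. Indeed, a random 4-regular graph has second adjacency eigenvalue at most $2\sqrt3+o(1)$ with probability tending to one (Friedman, 2008). Paths cover the finitely many remaining sizes. We call these graphs *expanders*.

Fix integers $M\ge2$, $J\ge1$, $\tau\ge1$, an even integer $m\ge4$, and

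$$n\ge8\tau mM2^J. \tag{3}$$

The network consists of a *hub* and $m$ *funnels*, indexed modulo $m$. Each funnel has three kinds of parts.

- **Cores.** These are expanders $A_0,\dots,A_{J-1}$ with $|A_i|=M2^i$.
- **Tails.** A path on $6\tau$ nodes is attached by one end to each node of $A_0$.
- **Relays.** Each level $i=0,\dots,J-1$ has $M2^i$ relays, each a path on $6\tau$ nodes. One end of a relay has an *inner link* to $A_i$, and the other has an *outer link* to $A_{i+1}$. Different relays of a level use different nodes on both sides. They are divided into *batches* $1,\dots,M$ of size $2^i$.

Here $A_J$ is a set of $M2^J$ hub nodes and is not part of the funnel. These sets are disjoint for different funnels. The hub is an expander on all nodes outside the funnels. A funnel has at most $7\tau M2^J$ nodes, so (3) leaves enough room. Even with all links present, every degree is at most six.

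Only inner and outer links switch. In the *starting state* of a funnel, all inner links are on, and at each level only batch 1 has its outer links on.

A *sweep* processes the levels in the order $J-1,\dots,0$. At each level it performs $2(M-1)$ operations. For $b=1,\dots,M-1$:

- operation $2b-1$ turns on the outer links of batch $b+1$;
- operation $2b$ turns off the inner links of batch $b$.

A *reset* undoes all operations of a sweep in reverse order.

Divide time into *slots* of

$$T=4\tau(M-1)J$$

rounds, and divide each slot into *steps* of $2\tau$ rounds. In slot $s\ge1$, funnel $s+1$ is swept, with one operation just before each step. In the same slot, funnel $s+1+m/2$ is reset, with one operation in the middle of each step. A funnel begins in the starting state if its first event is a sweep, and in the fully swept state otherwise.

The schedule has three properties.

- **(P1)** At most $2^{J-1}$ links switch at any time.
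- **(P2)** Two switches of the same link are separated by at least $m/2-1$ full slots.
- **(P3)** At all times, every relay has at least one end link on. At every level of every funnel, some batch has all its end links on.

We also use a *static variant*, with the same $T$, in which every funnel stays in its starting state.

**Lemma A.1.** *In both variants, $\chi(G_t)\le C_0M\tau^2$ for all $t$, where $C_0\ge1$ is an absolute constant.*

*Proof.* Let $y\in\mathbb R^V$, shifted to have mean zero on the hub, and put $Q=\sum_{uv\in E_t}(y_u-y_v)^2$. In a funnel, let $\bar y_i$ be the mean of $y$ on $A_i$ for $i<J$, and set $\bar y_J=0$. Put $\sigma_i=\sum_{v\in A_i}(y_v-\bar y_i)^2$. The cores and the hub are disjoint expanders, so

$$\sum_{\rm funnels}\sum_{i=0}^J\sigma_i\le Q/\gamma,\qquad \sum_{\rm hub}y_v^2\le Q/\gamma.$$

Consider a relay with both end links on, joining $u\in A_i$ to $u'\in A_{i+1}$. Let $Q'$ be the contribution of its $6\tau+1$ edges to $Q$. By Cauchy–Schwarz,

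$$(\bar y_i-\bar y_{i+1})^2\le3(y_u-\bar y_i)^2+3(6\tau+1)Q'+3(y_{u'}-\bar y_{i+1})^2.$$

Sum over one batch given by (P3) at each level of each funnel. Endpoints within a level are distinct, so

$$\sum_{\rm funnels}\sum_{i<J}2^i(\bar y_i-\bar y_{i+1})^2\lesssim\tau Q.$$

Next,

$$2^{i/2}\bar y_i=\sum_{j=i}^{J-1}2^{-(j-i)/2}\cdot2^{j/2}(\bar y_j-\bar y_{j+1}).$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ give

$$\sum_{i<J}2^i\bar y_i^2\le12\sum_{i<J}2^i(\bar y_i-\bar y_{i+1})^2.$$

For $i<J$ we have $\sum_{A_i}y_v^2=\sigma_i+M2^i\bar y_i^2$. Hence the sum of $y_v^2$ over the cores and the hub is $\lesssim M\tau Q$.

Every tail or relay is attached by a present link to a core or hub node $u$. The sum of $y_v^2$ along it is at most $12\tau y_u^2+72\tau^2Q''$, where $Q''$ is the contribution of the path and this link to $Q$. Each $u$ is used at most twice. Therefore $\sum_Vy_v^2\lesssim M\tau^2Q$.

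Subtracting the overall mean only decreases the left side, so $\lambda_{\min}^+(G_t)\gtrsim1/(M\tau^2)$. The degree bound gives $\lambda_{\max}(G_t)\le12$. ∎

**Lemma A.2.** *In both variants, the nodes outside funnel $s+1$ reach none of its tails during slot $s$.*

*Proof.* In the static variant, a path from outside to a tail crosses $J$ relays. Its length exceeds $6\tau J$, which is more than $T$ when $M=2$. We use this variant only with $M=2$, and we make this part of its definition.

For the changing network, let $F_i$ consist of the tails, the cores $A_0,\dots,A_i$ and the relays of levels at most $i$. The only links leaving $F_i$ are the outer links of level $i$. Initially no node of $F_{J-1}$ is reached.

Suppose that no node of $F_i$ is reached when the processing of level $i$ starts. We claim that no node of $A_i$ is reached when it ends. Since $A_i$ separates the lower levels and the tails from the rest of the network, downward induction then proves the lemma.

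Suppose instead that $A_i$ is first reached in round $t$, through a relay of batch $b$. Before round $t$, this relay could be entered only through its outer link. That link was therefore on in some round $t'\le t-6\tau$ during the processing of this level.

Number the steps of this level $1,\dots,2(M-1)$. The outer link is off in all steps before $2b-3$. The inner link is off in all steps from $2b$ on. Thus both $t'$ and $t$ lie in steps with numbers between $2b-3$ and $2b-1$. These steps contain at most $6\tau$ rounds, which contradicts $t-t'\ge6\tau$. ∎

### A.2 The objective

Let $d_1(x)=x_1-1$ and $d_j(x)=x_j-x_{j-1}$ for $j\ge2$. Each funnel has $h=6\tau M$ tail nodes. For a tail node $v$ of funnel $a$, set

$$f_v(x)=\frac\mu2\|x\|^2+\frac nh\cdot\frac{L-\mu}8\sum_{\substack{j\ge1\\ j\equiv a\ (\mathrm{mod}\ m)}}d_j(x)^2.$$

All other nodes hold $\frac\mu2\|x\|^2$. The average is Nesterov's quadratic

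$$f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{j\ge1}d_j(x)^2,$$

which is $L$-smooth and $\mu$-strongly convex. Substitution into $\nabla f=0$ shows that $(x_*)_j=\rho^j$, where $\rho=(\sqrt{\kappa_g}-1)/(\sqrt{\kappa_g}+1)$.

The terms held by one node involve disjoint coordinates. The problem therefore has local condition number

$$\kappa_l=1+\frac n{2h}(\kappa_g-1). \tag{4}$$

**Lemma A.3.** *Let $s_0=\lfloor k/6\rfloor$. In both variants, no node holds an $\varepsilon$-solution before slot $s_0+1$ begins. In particular, at least $kT/12$ rounds are needed.*

*Proof.* Put $U_j=\operatorname{span}(e_1,\dots,e_j)$ and $U_0=\{0\}$. The Hessian of $f_v$ and its inverse are block diagonal. Coordinates $j$ and $j+1$ share a block only at tail nodes of funnel $j+1$. A linear term, proportional to $e_1$, occurs only at tail nodes of funnel 1.

Consequently, local steps preserve $U_j$ except at tail nodes of funnel $j+1$, and those nodes preserve $U_{j+1}$.

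We show by induction that, just before slot $s$, all memories lie in $U_s$ and the memories in funnel $s+1$ lie in $U_{s-1}$. This holds for $s=1$, since no communication has occurred.

During slot $s$, a node of funnel $s+1$ that is not reached from outside keeps its memory in $U_{s-1}$. By Lemma A.2, this includes all its tail nodes. These are the only nodes whose local steps can leave $U_s$. Hence all memories stay in $U_s$ until slot $s+1$ begins, which implies the claim for $s+1$.

For $\kappa_g\ge2$ we have $\ln(1/\rho)=2\operatorname{artanh}(\kappa_g^{-1/2})\le2.5/\sqrt{\kappa_g}$. Thus every $x\in U_{s_0}$ satisfies

$$\|x-x_*\|^2\ge\rho^{2s_0}\|x_*\|^2\ge e^{-5s_0/\sqrt{\kappa_g}}\|x_*\|^2>\varepsilon\|x_*\|^2.$$

Finally, $s_0\ge k/12$ because $k\ge6$. ∎

### A.3 Choice of parameters

It suffices to prove the two terms of Theorem 3.1 separately and take the harder instance.

**The term $\chi\log(2\bar\Delta)$.** Choose

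$$\tau=1,\quad M=\lfloor\chi/C_0\rfloor,\quad m=2\lceil C_0\bar\theta/\chi\rceil+2,\quad J=\Big\lfloor\log_2\min\Big\{2\Delta,\frac n{48\bar\theta}\Big\}\Big\rfloor.$$

For large $C$ we have $M\ge2$, $J\ge1$ and $J\gtrsim\log(2\bar\Delta)$. Since $mM\le6\bar\theta$, condition (3) holds. Lemma A.1 gives $\chi(G_t)\le\chi$, and (P1) gives at most $\Delta$ simultaneous switches. Moreover,

$$T\ge2MJ\ge\chi J/C_0.$$

It remains to check the lifetime.

- If $\theta\le\chi k$, then (P2) separates switches of a link by at least $(m/2-1)T\ge\bar\theta\ge\theta$ rounds.
- If $\theta>\chi k$, then $\bar\theta=\chi k$ and $m/2-1\ge k\ge s_0$. Stop all changes after slot $s_0$. By (P2), each link then switches at most once. Lemma A.3 uses only the first $s_0$ slots, so it still applies.

In both cases Lemma A.3 gives $\Omega(\chi\log(2\bar\Delta)\,k)$.

**The term $\sqrt\chi\log n$.** Use the static variant with

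$$M=2,\quad m=4,\quad \tau=\lfloor\sqrt{\chi/(2C_0)}\rfloor,\quad J=\lfloor\log_2(n/(64\tau))\rfloor.$$

Then (3) holds and $\chi(G_t)\le\chi$. Since $n\ge C\chi$, we have $n/(64\tau)\ge\sqrt n$. Thus $T=4\tau J\gtrsim\sqrt\chi\log n$, and Lemma A.3 completes the proof. ∎

## B Proof of Theorem 3.3

Assign a weight $w_t\ge0$ to the transition from round $t$ to round $t+1$. For an interval of rounds $I=[a,b]$, put $w(I)=\sum_{t=a}^{b-1}w_t$. A link is *persistent* in $I$ if it is present in every round of $I$.

Call the weights *admissible* if every interval $I$ contains a graph $G$ with at most $\frac12n\lambda_{\max}(G)\,w(I)$ non-persistent links. For finite $\Delta$, the weights $w_t=\Delta/n$ are admissible, because $\lambda_{\max}(G)\ge2$. The lifetime condition gives a second choice.

**Lemma B.1.** *For finite $\theta$, there are admissible weights with $\sum_{t\le R}w_t\le4\lceil R/\theta\rceil$ for all $R$.*

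*Proof.* The trace of the Laplacian gives $|E_t|\le\frac12n\lambda_{\max}(G_t)$. It is therefore enough to find $t\in I$ such that at most $|E_t|\,w(I)$ links of $G_t$ are non-persistent.

Divide time into blocks of $\theta$ rounds. Each link switches at most once inside a block. Let $Z_t$ count the links of $G_t$ that disappear later in the block, and let $N_t$ count those that appeared earlier in it. Then $Z_t$ is nonincreasing, $N_t$ is nondecreasing, and both are at most $|E_t|$.

Let $t_*$ be the last round of the block with $N_t\le Z_t$. It exists because $N_t=0$ in the first round. Split the block after $t_*$ into an early and a late part. Below we read $0/0$ as $0$.

In the early part, $|E_t|\ge Z_{t_*}\ge N_{t_*}$. Give its internal transitions the weights $(N_{t+1}-N_t)/N_{t_*}$. For $I=[a,b]$ in this part, $G_b$ has $N_b-N_a\le|E_b|\,w(I)$ non-persistent links.

In the late part, $|E_t|\ge N_{t_*+1}\ge Z_{t_*+1}$. Use the weights $(Z_t-Z_{t+1})/Z_{t_*+1}$. For $I=[a,b]$ in this part, $G_a$ has $Z_a-Z_b\le|E_a|\,w(I)$ non-persistent links.

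Give weight one to each transition between parts or between blocks. The requirement is trivial for intervals containing such a transition. Each block contributes total weight at most four. ∎

The next lemma adapts the distance test function of Alon and Milman (1985) to changing graphs.

**Lemma B.2.** *Let the weights be admissible. Suppose that, in an interval $I$ of $\ell$ rounds, a set $S$ of size $s\ge1$ reaches a set $S'$ of size $s'$. Then*

$$\frac{s(n-s')}{n\chi}\le\frac{s'-s}{(\ell+1)^2}+\frac{n\,w(I)}2. \tag{5}$$

*Proof.* Take $G$ from the definition of admissibility and put $\Lambda=\lambda_{\max}(G)$. Define

$$y_v=\min\{\operatorname{dist}(v,S),\ell+1\}/(\ell+1),$$

where distance is measured along persistent links. Then $y=0$ on $S$ and $y=1$ outside $S'$. With $\bar y$ denoting the mean of $y$,

$$\sum_v(y_v-\bar y)^2=\frac1n\sum_{u<v}(y_u-y_v)^2\ge\frac{s(n-s')}n.$$

The Laplacian form of $G$ at $y$ is at least $\Lambda/\chi$ times this quantity.

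A persistent link contributes at most $(\ell+1)^{-2}$ to the form, and it contributes only if it has an endpoint in $S'\setminus S$. All degrees are at most $\Lambda$, so there are at most $\Lambda(s'-s)$ such links. Every non-persistent link contributes at most one. Dividing by $\Lambda$ gives (5). ∎

**Lemma B.3.** *Let the weights be admissible. If some node fails to reach all nodes in an interval $I$ of $F$ rounds, then*

$$F\lesssim\chi\,\varphi\Big(\frac n\chi\min\{w(I),1\}\Big)+\sqrt\chi\log n.$$

*Proof.* Put $w=w(I)$. By connectivity, the sizes of the reached sets satisfy $1=s_0<s_1<\dots<s_F<n$. Group the indices $t$ by whether $s_t\le n/2$ and by the integer $j$ with

$$2^j\le\min\{s_t,n-s_t\}<2^{j+1}.$$

There are at most $2\log_2n$ groups, and each is an interval of indices.

Consider a group with $D+1$ indices, spanning $D$ rounds. Its total growth is less than $2^j$, so $D\le2^j$. Any two sizes $s\le s'$ in it satisfy $s(n-s')/n\ge2^{j-1}$. A single round has weight zero, so summing (5) over single rounds gives $D\le\chi/2$.

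Summing (5) over $\lfloor D/\ell\rfloor$ disjoint intervals of length $\ell$ gives

$$D\le B\ell+\frac{2\chi}\ell,\qquad B=1+\frac{\chi nw}{2^j}.$$

If $B\le\chi$, the choice $\ell=\lceil\sqrt{\chi/B}\rceil$ yields $D\le4\sqrt{B\chi}$. If $B>\chi$, the same bound follows from $D\le\chi/2$. With $X=nw/\chi$ and $z=2^j/\chi$, the three estimates give

$$D\le4\sqrt\chi+4\chi\min\{z,\ 1,\ \sqrt{X/z}\}.$$

We sum the last minimum over $j$.

- If $X\le1$, it decays geometrically on both sides of $z=X^{1/3}$, so the sum is $\lesssim X^{1/3}$.
- If $X>1$, it equals one for $1\le z\le X$ and decays geometrically outside this range, so the sum is $\lesssim1+\ln X$.

In both cases the sum is $\lesssim\varphi(X)$. Since $z\le n/\chi$, it is also $\lesssim\varphi(n/\chi)$. Adding $D+1$ over all groups proves the lemma. ∎

**The algorithm.** Nesterov's accelerated method satisfies $f(x^N)-f(x_*)\le4L\|x^0-x_*\|^2/(N+2)^2$ (Nesterov, 2004, Section 2.2). By strong convexity, $\lceil4\sqrt{\kappa_g}\rceil$ iterations halve the squared distance to $x_*$. With restarts, it finds an $\varepsilon$-solution in

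$$K=\lceil4\sqrt{\kappa_g}\rceil\,\lceil\log_2(1/\varepsilon)\rceil$$

iterations, and $k\le K\lesssim k$.

Every node runs a copy of this method. It computes its own gradient at the current query point and forwards all gradients it knows, labeled by node and iteration. It performs an iteration as soon as it has the $n$ gradients for that iteration. All nodes generate the same points, and all operations are allowed by Section 3.1.

**Counting rounds.** Divide time into consecutive shortest intervals in which every node reaches every node. By induction, all nodes have completed $i$ iterations by the end of the $i$-th interval. Let $R$ be the total length of the first $K$ intervals, and put

$$u=\frac R{K\chi},\qquad \beta=\frac{\log n}{\sqrt\chi}.$$

Apply Lemma B.3 to each interval without its last round. The omitted rounds are absorbed by the term $\sqrt\chi\log n$. Concavity of $\varphi$ gives

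$$u\lesssim\varphi(n/\chi)+\beta,\qquad u\lesssim\varphi\Big(\frac n{K\chi}\sum_{t\le R}w_t\Big)+\beta. \tag{6}$$

For $w_t=\Delta/n$, the argument of $\varphi$ in the second bound is $\Delta u$. For the weights of Lemma B.1, it is at most

$$\frac{4nu}\theta+\frac{4n}{K\chi}\le\frac{4(1+u)\,n}{\min\{\theta,\chi k\}}.$$

If $\theta=\infty$, we obtain the same estimate by applying that lemma with $R$ in place of $\theta$. Thus

$$u\lesssim\varphi\big(4(1+u)Y\big)+\beta \tag{7}$$

for $Y=n/\min\{\theta,\chi k\}$, and also for $Y=\Delta$ when $\Delta$ is finite.

We claim that (7) implies $u\lesssim\varphi(Y)+\beta$. If $Y\ge1$, then $\varphi(4(1+u)Y)=\varphi(Y)+\frac13\ln(4(1+u))$. The logarithm is absorbed into the left side at the cost of a constant, and $\varphi(Y)\ge1$.

If $Y<1$, the case $Y=1$ first gives $u\lesssim1+\beta$. Since $\varphi(x)\le x^{1/3}$ for all $x\ge0$, (7) then gives $u\lesssim Y^{1/3}(1+\beta)+\beta\lesssim\varphi(Y)+\beta$.

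Together with the first bound in (6), this proves $u\lesssim\varphi(\bar\Delta)+\beta$. Multiplying by $K\chi$ completes the proof. ∎

## C Proof of Theorem 3.4

Use the network of Appendix A with

$$\tau=J=1,\quad M=\lfloor\chi/C_0\rfloor,\quad m=2\lceil C_0\theta/\chi\rceil+2,\quad n=16mM.$$

Then $T\ge\chi/C_0$. By Lemma A.1, (P1) and (P2), the network belongs to $\mathcal N(n,\chi,1,\theta)$.

By (4), the prescribed local condition number corresponds to $\kappa_g=1+3(\kappa_l-1)/(4m)$. Since $m\le6C_0\theta/\chi$ and $\kappa_l\ge C\theta/\chi$, we have $\kappa_g\ge2$ and $\kappa_g\gtrsim\kappa_l\chi/\theta$. Lemma A.3 gives the result. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.2

The method is linear in $p$. For constant $p$, all $z_a$ remain zero and $x^t=p$, so $\mathcal C(p)=0$. For $p\in\mathbf 1^\perp$, all variables stay in $\mathbf 1^\perp$. This proves the first assertions.

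Now fix $p\in\mathbf 1^\perp$ and regard each $W_a$ as an invertible operator on this subspace. Put $\zeta_a=z_a-\eta p$. Using the values after round $t$, define

$$\Psi_t=\|x^t\|^2+\sum_{a=1}^q\langle\zeta_a,W_a^{-1}\zeta_a\rangle.$$

Initially $\Psi_0\le(1+q\chi\eta^2)\|p\|^2=2\|p\|^2$.

In round $t$, only the term with $a=a(t)$ changes in the sum. It increases by $2\langle\zeta_a,u\rangle+\langle u,W_au\rangle$, where $\zeta_a$ is the value before the update. Since $W_a^2\preceq W_a$, we also have $\|x^t\|^2\le\|u\|^2-\langle u,W_au\rangle$. Finally, $u+\zeta_a=(1-\eta)x^{t-1}$. Therefore

$$\Psi_t-\Psi_{t-1}\le\|u\|^2+2\langle\zeta_a,u\rangle-\|x^{t-1}\|^2\le\|u+\zeta_a\|^2-\|x^{t-1}\|^2\le-\eta\|x^{t-1}\|^2.$$

Summation and convexity give

$$\|\mathcal C(p)-p\|^2\le\frac1N\sum_{t=0}^{N-1}\|x^t\|^2\le\frac{2\|p\|^2}{\eta N}\le\frac14\|p\|^2.\qquad∎$$

### D.2 Proof of Theorem 4.3

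**Upper bound.** We use the following result of Kovalev et al. (2021). Suppose that linear maps $\mathcal C_1,\mathcal C_2,\dots$ vanish on constant vectors, take values in $\mathbf 1^\perp$, and satisfy

$$\|\mathcal C_jp-p\|^2\le(1-1/\chi')\|p\|^2\qquad(p\in\mathbf 1^\perp).$$

Then their method ADOM+ reaches accuracy $\varepsilon$ in $O(\chi'\sqrt{\kappa_l}\log(1/\varepsilon))$ iterations. Iteration $j$ communicates only by applying $\mathcal C_j$ to a constant number of vectors in parallel.

By Theorem 4.2, successive calls to Algorithm 1 supply such maps with $\chi'=4/3$, at a cost of $O(\sqrt{q\chi})$ rounds each. The matrices $W_{a(t)}$ themselves supply such maps with $\chi'=\chi$, at a cost of one round each. We take the better option.

**Lower bound.** Use Appendix A with $J=1$, $m=4$ and $n=64\tau M$. By (4), $\kappa_g=1+\frac3{16}(\kappa_l-1)$. Thus $\kappa_g\ge2$ and $\kappa_g\gtrsim\kappa_l$.

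If $q\ge32$, take $M=\min\{\lfloor q/16\rfloor,\lfloor\chi/C_0\rfloor\}$. One period of the schedule contains $16(M-1)$ operations, so at most $q$ distinct graphs occur. If $q<32$, take the static variant, with $M=2$.

In both cases set $\tau=\lfloor\sqrt{\chi/(C_0M)}\rfloor\ge1$. Lemma A.1 gives $\chi(G_t)\le\chi$, at most one link switches at a time, and

$$T\ge2\tau M\ge\sqrt{M\chi/C_0}\gtrsim\min\{\chi,\sqrt{q\chi}\}.$$

Lemma A.3 completes the proof. ∎
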